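# On Lyapunov Inequalities at a Prescribed Rate for Discrete-Time Linear Systems with General Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosoe and Hagiwara characterized second-moment exponential stability of linear systems with general stochastic dynamics by a Lyapunov inequality. Their converse theorem gives up part of the decay rate, and its bound on the condition number diverges as this loss tends to zero. This paper gives a characterization with no loss. The coefficients need only have bounded conditional second moments, and the Lyapunov matrix may depend on the whole past. The inequality is solvable at a prescribed rate if and only if the second moment obeys that rate at all bounded stopping times. In dimension $n$, the best condition number is within a factor $(2n-1)^2$ of the best constant in this moment bound, and the factor is optimal. The theorem also covers state-feedback synthesis. Stopping times cannot be replaced by deterministic times, and the corresponding statement about quadratic Lyapunov functions fails for every moment of order $p\ne2$.

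**Index Terms.** Stochastic dynamics, converse Lyapunov theorems, stopping times, second-moment stability, state feedback.

## I. Introduction

Random delays, packet losses and component failures all lead to linear models $x_{k+1}=A(\xi_k)x_k$ driven by a stochastic process $\xi$. Lyapunov inequalities for their second-moment stability were first developed for particular classes of processes, such as finite Markov chains [2], Markov processes on Borel spaces [3], and independent and identically distributed (i.i.d.) processes [4].

Hosoe and Hagiwara [1, Theorem 3] unified these results by allowing an arbitrary process. Suppose that the conditional second moment after $t$ steps is at most $a_0\lambda_0^{2t}$ times its initial value. For each $\lambda\in(\lambda_0,1)$, they construct a Lyapunov matrix certifying the rate $\lambda$, with condition number at most $a_0/(1-\lambda_0^2/\lambda^2)$. Kawano and Hosoe [5] extended the theorem to nonlinear systems, and the linear case of their result is again that of [1].

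Two questions remain. The first is when the optimal rate itself can be certified. For a system that is uniformly but not exponentially stable, this asks whether any Lyapunov matrix certifies stability. The second is how well conditioned the Lyapunov matrix can be at a given rate, which determines the transient bound that it certifies.

This paper has three purposes.

1. We answer both questions in terms of second moments at stopping times, the second up to the factor $(2n-1)^2$ (Theorem 1). We assume only bounded conditional second moments of the coefficients, allow the Lyapunov matrix to depend on the whole past, and include a control input.
2. We show that the factor is optimal (Theorem 2) and that the second moment is the only moment with such a quadratic characterization (Theorem 3).
3. We show that, even for i.i.d. systems, moments at deterministic times do not decide solvability, solutions may need infinite memory, and solvability is undecidable (Section V).

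Two special cases are classical. For scalar systems without input, the Lyapunov function is given by the Snell envelope [6]. In higher dimensions that envelope is generally not quadratic in the state. For a constant matrix without input, a bound on the condition number in terms of $n$ and the power bound is part of the Kreiss matrix theorem [7]. Our concern is random noncommuting coefficients, where the Lyapunov matrix must be chosen without knowledge of the future. For background on matrix supermartingales, see [8].

Section II sets up the problem, and Section III proves the main theorem. Section IV determines its limits, and Section V applies it to particular processes.

*Notation.* The Euclidean norm and its induced norm are written $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. A contraction is a matrix with $\|K\|\le1$. Symmetric matrices are ordered by semidefiniteness, and $\Delta=\Delta^+-\Delta^-$ is the decomposition into positive and negative parts. Relations between random variables hold almost surely.

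## II. Systems with General Stochastic Dynamics and Stopped Second Moments

### A. System description

Let $(\mathcal G_k)_{k\in\mathbf Z}$ be a filtration on a probability space, and write $E_k=E[\,\cdot\,|\mathcal G_k]$. A process is *adapted* if its $k$th term is $\mathcal G_k$-measurable. Consider

$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_k\in\mathbf R^n,\tag{1}$$

where $A_k,B_k$ are $\mathcal G_{k+1}$-measurable and the input $u$ is adapted.

**Assumption 1.** For each $k$, the variable $E_k[\|A_k\|^2+\|B_k\|^2]$ is essentially bounded.

The setting of [1] is $A_k=A(\xi_k)$, $B_k=0$ and $\mathcal G_k=\sigma(\xi_t:t<k)$. Assumption 1 is then the standing assumption of that paper, with conditions on every past path read in the almost sure sense. We use this filtration in examples unless stated otherwise.

The next assumption is used only to obtain time-invariant solutions. It holds on the path space of any strictly stationary $\xi$.

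**Assumption 2.** There is an invertible measure-preserving map $\theta$ with $A_{k+1}=A_k\circ\theta$, $B_{k+1}=B_k\circ\theta$ and $\mathcal G_{k+1}=\theta^{-1}\mathcal G_k$.

### B. Two constants associated with a rate

Fix $\lambda>0$. The infimum of the empty set is $\infty$.

**Definition 1 (Stopped moment constant).** Let $a(\lambda)$ be the infimum of the numbers $a$ with the following property. For each $j\in\mathbf Z$ and each initial state $x_j\in\mathbf R^n$, there is an adapted input such that

$$E_j\big[\lambda^{-2(\tau-j)}\|x_\tau\|^2\big]\le a\|x_j\|^2\tag{2}$$

for all bounded stopping times $\tau\ge j$.

The input may depend on $j$ and $x_j$ in any way.

**Definition 2 (Lyapunov constant).** Let $\kappa(\lambda)$ be the infimum of the numbers $\kappa$ for which there are adapted matrices $P_k=P_k^T$ and $F_k$ satisfying, for all $k$,

$$I\le P_k\le\kappa I,\tag{3}$$

$$E_k\big[(A_k+B_kF_k)^TP_{k+1}(A_k+B_kF_k)\big]\le\lambda^2P_k.\tag{4}$$

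No bound on $F_k$ is required. For $B_k=0$, these are the inequalities of [1, Theorem 3] up to normalization. There $P_k$ has the particular form $E_k[P(\xi_k,\xi_{k+1},\dots)]$.

Dividing $A_k$ and $B_k$ by $\lambda$ reduces both definitions to $\lambda=1$.

### C. Random initial states and randomized stopping

**Lemma 1.** Let $a>a(1)$ and $j\le N$, and let $M_j$ be a square integrable $\mathcal G_j$-measurable $n\times n$ matrix. There is a sequence $(M_k)_{k\ge j}$, whose columns solve (1) with adapted inputs, such that

$$E\sum_{k=j}^N\pi_k\|M_k\|_F^2\le a\,E\|M_j\|_F^2$$

for all adapted $\pi_k\ge0$ with $\sum_k\pi_k\le1$. In particular, $M_j,\dots,M_N$ are square integrable.

*Proof.* It suffices to treat one column $z$. Take $a'\in(a(1),a)$ and $\eta>0$. Let $z'$ be the first vector in an enumeration of $\mathbf Q^n$ such that $r=z-z'$ satisfies $\|r\|\le\eta\|z\|$.

On the event $\{z'=v\}$, use the input that Definition 1 provides for $v$ with constant $a'$. For each $i$, add $r_i$ times the input for the $i$th unit vector. The resulting input is adapted, and the conditional Minkowski inequality gives

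$$(E_j\|x_\tau\|^2)^{1/2}\le\sqrt{a'}\,(1+\eta+\sqrt n\,\eta)\|z\|\le\sqrt a\,\|z\|$$

for small $\eta$.

For $s\in[0,1)$, let $\tau_s$ be the first $k$ with $\pi_j+\dots+\pi_k>s$, or $N$ if there is none. This is a stopping time, and $\{s:\tau_s=k\}$ has length at least $\pi_k$. Integrating $E\|x_{\tau_s}\|^2\le aE\|z\|^2$ over $s$ proves the claim. ∎

## III. Lyapunov Inequalities at a Prescribed Rate

### A. Estimates for products of contractions

The key estimate bounds a product of contractions by two families of summable weights. The weights are causal, so one family can serve as a randomized stopping time in Lemma 1.

The estimate has the form of a Schur test. Our use of the nuclear norm was suggested by the bounds on impulse responses of time-invariant systems in terms of Hankel singular values [9], [10].

For an $n\times n$ contraction $K$, define

$$f(K)=\|K\|_1-|\det K|.$$

**Lemma 2.** Let $K,U$ be $n\times n$ contractions. Put $\delta=|\det K|$ and $J=(K^TK)^{1/2}-\delta I$. Then $J\ge0$, $0\le f(K)\le n-1$, and

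$$2[f(K)-f(KU)]\ge\operatorname{tr}\big(J(I-UU^T)\big)\ge0.\tag{5}$$

*Proof.* The singular values $s_i$ of $K$ lie in $[0,1]$. Hence $\prod_i s_i\le\min_i s_i$ and $1-\prod_i s_i\le\sum_i(1-s_i)$, which gives the first two assertions. Next,

$$\|KU\|_1=\|(J+\delta I)U\|_1\le\|J^{1/2}\|_F\|J^{1/2}U\|_F+\delta\|U\|_1.$$

It follows that

$$f(KU)\le\tfrac12\operatorname{tr}J+\tfrac12\operatorname{tr}(JUU^T)+\delta f(U).$$

Since $f(U)\le n-1$ and $f(K)=\operatorname{tr}J+(n-1)\delta$, we obtain (5). ∎

Because $f(K^T)=f(K)$, multiplication by a contraction on either side does not increase $f$.

**Lemma 3.** For $0\le k\le N$, let $0\le\bar Y_k\le I$ and $0\le\bar Z_k\le I$, and put

$$V_k=(I-\bar Y_k)^{1/2},\qquad U_k=(I-\bar Z_k)^{1/2}.$$

For $k<N$, suppose $T_k=U_{k+1}\Gamma_kV_k$ with $\Gamma_k$ a contraction. Write $K_{kj}=T_{k-1}\cdots T_j$ and $K_{jj}=I$. Then there are numbers $\varphi_{kj},\psi_{kj}\ge0$, for $0\le j\le k\le N$, such that

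$$\|\bar Y_k^{1/2}K_{kj}\bar Z_j^{1/2}\|^2\le\varphi_{kj}\psi_{kj},\tag{6}$$

$$\sum_{k=j}^N\varphi_{kj}\le2n-1,\qquad\sum_{j=0}^k\psi_{kj}\le2n-1.\tag{7}$$

Both $\varphi_{kj}$ and $\psi_{kj}$ are continuous functions of $\bar Y_i,\bar Z_i$ $(i\le k)$ and $T_i$ $(i<k)$ alone.

*Proof.* Set

$$\alpha_{kj}=\prod_{i=j+1}^k\det U_i^2,\qquad\beta_{kj}=\prod_{i=j}^{k-1}\det V_i^2.$$

Define $\varphi=\varphi'+\varphi''$ and $\psi=\psi'+\psi''$ by

$$\varphi'_{kj}=2[f(K_{kj})-f(V_kK_{kj})],\qquad\varphi''_{kj}=\beta_{kj}(1-\det V_k^2),$$

$$\psi'_{kj}=2[f(K_{kj})-f(K_{kj}U_j)],\qquad\psi''_{kj}=\alpha_{kj}(1-\det U_j^2).$$

These are nonnegative and have the stated dependence.

Lemma 2 gives $f(K_{k+1,j})\le f(V_kK_{kj})$ and $f(K_{k,j-1})\le f(K_{kj}U_j)$. By telescoping, $\sum_k\varphi'_{kj}$ and $\sum_j\psi'_{kj}$ are at most $2f(I)=2n-2$. The sums $\sum_k\varphi''_{kj}$ and $\sum_j\psi''_{kj}$ also telescope, and are at most $1$. This proves (7).

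For (6), write $K_{kj}=O(J+\delta I)$ with $O$ orthogonal and $J,\delta$ as in Lemma 2. Applying (5) to $K_{kj}^T$ and to $K_{kj}$ yields

$$\|\bar Y_k^{1/2}OJ^{1/2}\|_F^2\le\varphi'_{kj},\qquad\|J^{1/2}\bar Z_j^{1/2}\|_F^2\le\psi'_{kj}.$$

We also have $\delta^2\le\alpha_{kj}\beta_{kj}$, $\|\bar Y_k\|\le1-\det V_k^2$ and $\|\bar Z_j\|\le1-\det U_j^2$. Therefore

$$\|\bar Y_k^{1/2}K_{kj}\bar Z_j^{1/2}\|\le\sqrt{\varphi'_{kj}\psi'_{kj}}+\sqrt{\varphi''_{kj}\psi''_{kj}}\le\sqrt{\varphi_{kj}\psi_{kj}}.\qquad∎$$

### B. The main theorem

**Theorem 1.** Let Assumption 1 hold, and let $\lambda>0$. Then conditions 1) and 2) below are equivalent.

1) The stopped moment bound (2) can be achieved, that is, $a(\lambda)<\infty$.

2) Inequalities (3) and (4) have an adapted solution, for some $\kappa$, at the same rate $\lambda$.

More precisely,

$$a(\lambda)\le\kappa(\lambda)\le(2n-1)^2a(\lambda).\tag{8}$$

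If Assumption 2 also holds, then for every $\kappa>(2n-1)^2a(\lambda)$ there is a solution with $P_k=P_0\circ\theta^k$ and $F_k=F_0\circ\theta^k$.

*Proof.* We may take $\lambda=1$.

2⇒1: Under $u_k=F_kx_k$, the process $x_k^TP_kx_k$ is a nonnegative supermartingale. Optional stopping and (3) give (2) with $a=\kappa$.

1⇒2: Fix $a>a(1)$, and put $\nu=2n-1$ and $\kappa=\nu^2a$. As is usual in synthesis by linear matrix inequalities [11], we eliminate the gain and look for $P_k^{-1}$.

Call a random matrix $y_k$ with $n$ rows a *multiplier at time $k$* if it is $\mathcal G_{k+1}$-measurable, is square integrable, and satisfies $E_k[B_k^Ty_k]=0$. Associate with it

$$h_k=E_k[A_k^Ty_k],$$

which is square integrable by Assumption 1.

*Step 1: A dual estimate.* Let $(y_k)$ be multipliers of a common size, only finitely many of them nonzero. Put

$$\Delta_k=y_{k-1}y_{k-1}^T-h_kh_k^T,$$

which is $\mathcal G_k$-measurable. We claim that

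$$\sum_kE\operatorname{tr}\Delta_k^-\le\kappa\sum_kE\operatorname{tr}\Delta_k^+.\tag{9}$$

Relabel time so that $y_k=0$ unless $0\le k<N$. For $\varepsilon>0$ and $0\le k\le N$, define $Y_k=\Delta_k^++\varepsilon I$, $Z_k=\Delta_k^-+\varepsilon I$ and

$$H_k=h_kh_k^T+Y_k=y_{k-1}y_{k-1}^T+Z_k>0.$$

Set

$$\bar Y_k=H_k^{-1/2}Y_kH_k^{-1/2},\quad\bar Z_k=H_k^{-1/2}Z_kH_k^{-1/2},\quad T_k=H_{k+1}^{-1/2}y_kh_k^TH_k^{-1/2}.$$

In the notation of Lemma 3,

$$H_{k+1}^{-1/2}y_ky_k^TH_{k+1}^{-1/2}=U_{k+1}^2,\qquad H_k^{-1/2}h_kh_k^TH_k^{-1/2}=V_k^2.$$

Polar decomposition therefore gives $T_k=U_{k+1}\Gamma_kV_k$ with $\|\Gamma_k\|\le1$. Apply Lemma 3 along each sample path. The resulting weight $\varphi_{kj}$ is $\mathcal G_k$-measurable, because $\bar Y_k$, $\bar Z_k$ and $T_{k-1}$ are.

Fix $j$. Take $(M_k)$ from Lemma 1 with $M_j=Z_j^{1/2}$, and define the adapted matrices

$$\Theta_k=H_k^{-1/2}K_{kj}H_j^{-1/2}Z_j^{1/2}\qquad(j\le k\le N).$$

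They satisfy

$$H_j\Theta_j=Z_j^{1/2},\qquad H_{k+1}\Theta_{k+1}=y_kh_k^T\Theta_k,\qquad\|Y_k^{1/2}\Theta_k\|^2\le\varphi_{kj}\psi_{kj}.\tag{10}$$

The last relation is (6), since a norm $\|LKR\|$ depends on $L$ and $R$ only through $L^TL$ and $RR^T$. The matrices $H_k^{1/2}\Theta_k$, $h_k^T\Theta_k$ and $Y_k^{1/2}\Theta_k$ are contractions, so all traces below are integrable.

The multiplier condition removes the input from (1) and gives

$$E_k[M_{k+1}^Ty_k]=M_k^Th_k.$$

This can be checked on the $\mathcal G_k$-measurable events where $M_k$ and the input are bounded by a constant. Together with (10), it shows that $g_k=E\operatorname{tr}(M_k^TH_k\Theta_k)$ obeys

$$g_{k+1}=E\operatorname{tr}(M_k^Th_kh_k^T\Theta_k)=g_k-E\operatorname{tr}(M_k^TY_k\Theta_k).$$

Now $g_j=E\operatorname{tr}Z_j$ and $H_N=Y_N$. Hence

$$
\begin{aligned}
E\operatorname{tr}Z_j&=\sum_{k=j}^NE\operatorname{tr}(M_k^TY_k\Theta_k)\\
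&\le E\sum_{k=j}^N\|M_k\|_F\,\big(\varphi_{kj}\psi_{kj}\operatorname{tr}Y_k\big)^{1/2}\\
&\le\Big(E\sum_{k=j}^N\varphi_{kj}\|M_k\|_F^2\Big)^{1/2}\Big(E\sum_{k=j}^N\psi_{kj}\operatorname{tr}Y_k\Big)^{1/2}.
\end{aligned}
$$

By (7), Lemma 1 applies with $\pi_k=\varphi_{kj}/\nu$. It bounds the first factor by $(\nu a\,E\operatorname{tr}Z_j)^{1/2}$, so

$$E\operatorname{tr}Z_j\le\nu a\,E\sum_{k=j}^N\psi_{kj}\operatorname{tr}Y_k.$$

Sum over $j$, use the second bound in (7), and let $\varepsilon\to0$. This proves (9).

*Step 2: The inverse Lyapunov matrix.* Let $\mathcal Q$ be the set of adapted symmetric sequences with $\kappa^{-1}I\le Q_k\le I$. It is convex, and compact in the product of the weak* topologies of the spaces $L^\infty(\mathcal G_k)$. We show that some $Q\in\mathcal Q$ satisfies

$$E[y_k^TQ_{k+1}y_k-h_k^TQ_kh_k]\ge0\tag{11}$$

for every $k$ and every vector multiplier $y_k$.

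Each left side is a continuous linear functional of $Q$. By compactness, it suffices to treat finitely many of them, say $\ell_1,\dots,\ell_r$. Suppose these inequalities have no common solution. Strictly separating the image of $\mathcal Q$ from the nonnegative orthant of $\mathbf R^r$ gives $c_i\ge0$ with $\sum_ic_i\ell_i<0$ throughout $\mathcal Q$.

Form $n\times r$ multipliers $y_k$ as follows. Column $i$ is $\sqrt{c_i}$ times the multiplier defining $\ell_i$ if that multiplier belongs to time $k$, and is zero otherwise. Then

$$\sum_ic_i\ell_i(Q)=\sum_kE\operatorname{tr}(Q_k\Delta_k).$$

Choose $Q_k$ to be $I$ on the positive spectral subspace of $\Delta_k$ and $\kappa^{-1}I$ on its orthogonal complement. This choice belongs to $\mathcal Q$, and it makes the sum nonnegative by (9). We have a contradiction.

*Step 3: The feedback gain.* Put $P_k=Q_k^{-1}$, so that (3) holds. Fix $k$ and write

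$$\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{bmatrix}=E_k\big[[A_k\ \ B_k]^TP_{k+1}[A_k\ \ B_k]\big]\ge0.$$

Let $F_k=-W_{22}^\dagger W_{21}$, where $\dagger$ denotes the Moore–Penrose inverse. Semidefiniteness gives $W_{21}+W_{22}F_k=0$. The left side of (4) is therefore

$$\Pi=W_{11}+W_{12}F_k\le W_{11}.$$

For a bounded $\mathcal G_k$-measurable vector $x$, take $y_k=P_{k+1}(A_k+B_kF_k)x$. Then $E_k\|y_k\|^2\le\kappa\,x^T\Pi x$, so $y_k$ is square integrable. Also $E_k[B_k^Ty_k]=0$ and $h_k=\Pi x$. Thus (11) gives

$$E[x^T(\Pi-\Pi Q_k\Pi)x]\ge0.$$

Since $x$ is arbitrary, $\Pi Q_k\Pi\le\Pi$. The matrix $X=Q_k^{1/2}\Pi Q_k^{1/2}$ then satisfies $X^2\le X$, so $X\le I$. This is (4).

*Step 4: Stationarity.* Under Assumption 2, $y$ is a multiplier at time $k-1$ if and only if $y\circ\theta$ is one at time $k$. Hence the continuous affine map $(Q_k)\mapsto(Q_{k-1}\circ\theta)$ preserves the nonempty compact convex set of solutions of (11) in $\mathcal Q$. It has a fixed point by the Markov–Kakutani theorem. Step 3 turns this fixed point into a stationary pair $(P_k,F_k)$. ∎

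### C. Relation with exponential stability

Let $\lambda_{\min}$ be the infimum of the rates at which (2) can be achieved for deterministic times $\tau$. Suppose that this weaker bound holds with constants $a_0$ and $\lambda_0$. Bounding the stopped term by the sum over all times gives

$$a(\lambda)\le\frac{a_0}{1-\lambda_0^2/\lambda^2}\qquad(\lambda>\lambda_0).$$

Thus (3) and (4) are solvable for $\lambda>\lambda_{\min}$, and they are not solvable for $\lambda<\lambda_{\min}$. For $B_k=0$, this recovers the criterion of [1, Theorem 3] in the class of adapted Lyapunov matrices.

Theorem 1 also settles the case $\lambda=\lambda_{\min}$, and it determines the best condition number at every rate up to a factor depending only on $n$. At $\lambda_{\min}$, the particular form of $P_k$ used in [1] no longer suffices, as Proposition 1 below shows.

## IV. Limits of the Characterization

From now on, $B_k=0$ and $\lambda=1$.

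### A. Optimality of the factor

The example in the next proof combines widely separated eigenvalues with alternating signs, in the spirit of [12].

**Theorem 2.** For every $n$, the factor $(2n-1)^2$ in (8) cannot be decreased.

*Proof.* For small $\delta>0$, let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_i=1-\delta^i$. Let $e=(1,\dots,1)^T$, $c_n=1$, and $c_i=2(-1)^{n-i}$ for $i<n$. Since the $\mu_i$ increase with $i$,

$$c^T\Lambda^te=\mu_n^t-2(\mu_{n-1}^t-\mu_{n-2}^t+\cdots)\in[-1,1]\qquad(t\ge0).$$

Put $R=cc^T/\|c\|+\delta I$ and $S=ee^T/\|e\|+\delta I$. With the trivial filtration, take

$$A_k=\delta^{-2}RS\quad(k\text{ even}),\qquad A_k=\delta^2S^{-1}\Lambda R^{-1}\quad(k\text{ odd}).$$

A transition matrix from an even to an odd time equals $\delta^{-2}R\Lambda^tS$. Its norm is at most $\delta^{-2}(1+O(\delta))$, uniformly in $t$. The other transition matrices are $S^{-1}\Lambda^tS$, $R\Lambda^tR^{-1}$ and $\delta^2S^{-1}\Lambda^tR^{-1}$, all of norm $O(\delta^{-1})$. Hence

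$$a(1)\le\delta^{-4}(1+O(\delta)).$$

Take any solution of (3) and (4). Averaging separately over even and odd times and passing to a subsequential limit gives a 2-periodic solution $P_0,P_1$ with the same $\kappa$. The matrix $W=S^{-1}P_0S^{-1}$ then satisfies

$$\Lambda W\Lambda\le\delta^{-4}RP_1R\le W.$$

Since $P_1\ge I$ and $R^2\ge cc^T$, we get $c^TW^{-1}c\le\delta^4$. Since $\|S^{-1}e\|\le1$, we get $e^TWe\le\kappa$.

For $i\ne j$, the $2\times2$ principal minors of $W-\Lambda W\Lambda\ge0$ give

$$\frac{|W_{ij}|}{\sqrt{W_{ii}W_{jj}}}\le\frac{\sqrt{(1-\mu_i^2)(1-\mu_j^2)}}{1-\mu_i\mu_j}\le2\sqrt\delta.$$

Thus $W$ lies between $1-2n\sqrt\delta$ and $1+2n\sqrt\delta$ times its diagonal part. By the Cauchy–Schwarz inequality, as $\delta\to0$,

$$\kappa\delta^4\ge(1-o(1))\Big(\sum_iW_{ii}\Big)\Big(\sum_i\frac{c_i^2}{W_{ii}}\Big)\ge(1-o(1))\Big(\sum_i|c_i|\Big)^2.$$

Since $\sum_i|c_i|=2n-1$, the claim follows. ∎

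### B. Moments of other orders

For deterministic systems, the order of the moment is immaterial. For random systems, the equivalence in Theorem 1 singles out the second moment.

**Theorem 3.** Let $0<p<\infty$ and $p\ne2$. There are a stationary Markov process and bounded $2\times2$ matrices $A_k=A(\xi_k)$ with both of the following properties.

1) For some $a$, we have $E_j\|x_\tau\|^p\le a\|x_j\|^p$ for all $j$, all $x_j$ and all bounded stopping times $\tau\ge j$.

2) For no $\kappa$ does an adapted sequence satisfy (3) and

$$E_k\big[(x^TA_k^TP_{k+1}A_kx)^{p/2}\big]\le(x^TP_kx)^{p/2}\qquad(x\in\mathbf R^2,\ k\in\mathbf Z).\tag{12}$$

*Proof.* Let $\sigma_k$ be independent fair signs. For $\eta\in[0,1/4]$, put $\varepsilon=\eta^{1/p}$ and $b=(2-2\eta)^{1/p}$. Define

$$A_k=\begin{bmatrix}1&\varepsilon\\0&b\end{bmatrix}\ \text{ if }\sigma_k=+,\qquad A_k=\begin{bmatrix}1&-\varepsilon\\0&0\end{bmatrix}\ \text{ if }\sigma_k=-.$$

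If $p<2$, take $\eta=0$. If $p>2$, let $\eta$ be independent of the signs and take each value $4^{-i}$, $i\ge1$, with positive probability. In both cases, $\xi_k=(\sigma_k,\eta)$.

*Property 1).* Condition on $\eta$. The process $|x_k^{(2)}|^p$ is a supermartingale. Let $L$ be the number of consecutive plus signs starting at time $j$. Since $b\ge(3/2)^{1/p}$,

$$\sup_{k\ge j}|x_k^{(1)}-x_j^{(1)}|\le\varepsilon(1+b+\dots+b^L)|x_j^{(2)}|\le C_p\,\varepsilon b^L|x_j^{(2)}|,$$

where $C_p$ depends only on $p$. For $\eta>0$,

$$E_j[\varepsilon^pb^{pL}]=\eta\sum_{t\ge0}2^{-t-1}(2-2\eta)^t=\tfrac12.$$

For $\eta=0$, the first coordinate is constant. This proves 1), with $a$ depending only on $p$.

*Property 2).* Suppose a solution exists. Fix a value of $\eta$, and fix the signs before time $0$ outside a null set. We obtain matrices $P(w)$, indexed by finite words $w$ of subsequent signs, that satisfy (3) and (12) at every word.

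We first normalize the $(1,1)$ entry. Let $\alpha=\inf_wP_{11}(w)$. Taking $x=(1,0)^T$ in (12) gives

$$0\le P_{11}(w\pm)^{p/2}-\alpha^{p/2}\le2\big(P_{11}(w)^{p/2}-\alpha^{p/2}\big).$$

Choose words $w_i$ with $P_{11}(w_i)\to\alpha$. Then $P_{11}(w_iw)\to\alpha$ for every $w$. Along a diagonal subsequence, $P(w_iw)/\alpha$ converges for every $w$. The limit solves (12), lies between $\kappa^{-1}I$ and $\kappa I$, and has $(1,1)$ entry equal to $1$ at every word.

Write the limit at the word of $m$ plus signs as $\begin{bmatrix}1&\gamma_m\\\gamma_m&\beta_m\end{bmatrix}$. For $x=(1,t)^T$, inequality (12) is an equality at $t=0$. The first derivatives of its two sides must therefore agree there, which gives

$$\gamma_m=(b/2)\gamma_{m+1}.\tag{13}$$

Suppose $p>2$. Then $b<2$, so (13) and boundedness force $\gamma_m=0$ for all $m$. Taking $x=(0,1)^T$ gives $\beta_m^{p/2}\ge\frac12(\varepsilon^2+b^2\beta_{m+1})^{p/2}$, and hence

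$$\beta_m\ge\varepsilon^2/2+(1-\eta)\beta_{m+1}.$$

Iterating, we find $\kappa\ge\beta_0\ge\eta^{2/p-1}/2$. This fails for small enough $\eta$.

Suppose $p<2$, so that $\varepsilon=0$ and $b^2>2$. Put $d_m=\beta_m-(2-p)\gamma_m^2$. Comparing second derivatives at $t=0$ gives $d_m\ge(b^2/2)d_{m+1}$, so $\limsup_md_m\le0$. If $p\ge1$, however, then $d_m\ge\beta_m-\gamma_m^2\ge\kappa^{-2}$. If $p<1$, then $b>2$, so (13) gives $\gamma_m\to0$ and $\liminf_md_m\ge\kappa^{-1}$. Both cases are contradictory. ∎

## V. Selected Applications

### A. The two types of Lyapunov inequality

For essentially bounded coefficients, [1, Theorem 4] introduces a second type of inequality, in which the Lyapunov matrix may use the current value $\xi_k$. At rate one, its nonstrict form is

$$A(\xi_k)^TE[R_{k+1}\,|\,\xi_t,\ t\le k]\,A(\xi_k)\le R_k,\qquad I\le R_k\le\kappa I.\tag{14}$$

Applying Theorem 1 to a larger filtration gives the following.

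**Corollary 1.** Let $A(\xi_k)$ be essentially bounded, and take $\mathcal G_k=\sigma(\xi_t:t\le k)$. Then (14) has an adapted solution for some $\kappa$ if and only if $a(1)<\infty$ for this filtration.

The two types are equivalent when a loss of rate is allowed [1], but they differ at the optimal rate. Let $A_k$ be i.i.d. scalars, equal to $\sqrt2$ or $0$ with equal probability. Then $P_k=1$ solves (4) for the original filtration. In the larger filtration, we may stop at the first time $\tau\ge0$ with $A_\tau=0$. For $x_0=1$, this gives $Ex_{\tau\wedge N}^2=1+N/2$, so (14) has no solution.

Here $E\sup_kx_k^2=\infty$. The example therefore also shows that Theorem 1 cannot be obtained by constructing a Lyapunov matrix for each sample path and taking its conditional expectation.

### B. The i.i.d. process case

For i.i.d. coefficients, a constant Lyapunov matrix suffices for exponential stability [4]. At the optimal rate, the whole past may be needed, and even that may not be enough.

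**Proposition 1.** Let $\xi_k$ be i.i.d. and uniform on $\{0,1\}$, and let

$$A_k=\begin{bmatrix}\rho\xi_k&\xi_k\\0&1\end{bmatrix},\qquad0<\rho<\sqrt2.$$

1) Bound (2) holds at rate one for deterministic times, and $\lambda_{\min}=1$.

2) Inequalities (3) and (4) are solvable at rate one if and only if $\rho<1$.

3) No solution at rate one depends only on $k$ and on $\xi_{k-1},\dots,\xi_{k-d}$ for a fixed $d$.

*Proof.* 1) The second coordinate is constant, and

$$\|x_{k+1}^{(1)}\|_{L^2}\le\big(\rho\|x_k^{(1)}\|_{L^2}+|x^{(2)}|\big)/\sqrt2.$$

Both assertions follow.

2) If $\rho<1$, the products of the two modes are bounded, so Theorem 1 applies. If $\rho\ge1$, start from $(0,1)^T$. After a run of $L$ ones, the first coordinate is at least $L$. Such a run occurs almost surely. Truncating the time at which it is first completed and using Fatou's lemma gives $a(1)\ge L^2$ for every $L$.

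3) We may assume $\rho<1$ and $d\ge1$. For each $k$, (4) is the same finite system of linear inequalities. Averaging over $k$ and taking a subsequential limit gives a solution $P_k=P(\xi_{k-1},\dots,\xi_{k-d})$. Its slack

$$D_k=P_k-E_k[A_k^TP_{k+1}A_k]\ge0$$

is a function of the same $d$ symbols.

Let $r_k$ be the number of consecutive ones ending at time $k-1$. Then $x_k=(\sum_{0\le i<r_k}\rho^i,\ 1)^T$ is a bounded, adapted, stationary solution of (1). Stationarity gives $E[x_k^TD_kx_k]=0$, so $D_kx_k=0$.

On the event that the last $d$ symbols are all ones, $x_k$ takes two linearly independent values, each with positive probability. Hence $D_k=0$ on this event. But its $(1,1)$ entry there is $(1-\rho^2/2)P_{11}(1,\dots,1)>0$, a contradiction. ∎

A similar construction shows that no algorithmic test can replace condition 1) of Theorem 1.

**Corollary 2.** Consider i.i.d. systems of arbitrary dimension with finitely many rational modes and rational probabilities. Solvability of (3) and (4) at rate one is undecidable, even among systems whose second moments are uniformly bounded.

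*Proof.* Blondel and Tsitsiklis [13] proved that no algorithm decides whether the set of all products of two given rational square matrices is bounded. Let $C_1,C_2$ be such matrices, of size $d$. Choose a rational $\eta\in(0,1/2)$ with $\eta(\|C_1\|_F^2+\|C_2\|_F^2)\le1/2$. Use the modes

$$\begin{bmatrix}C_i&0\\0&1\end{bmatrix}\ (i=1,2),\qquad\begin{bmatrix}0&e_l\\0&1\end{bmatrix}\ (l=1,\dots,d),$$

where $e_l$ is the $l$th unit vector. Give each mode of the first kind probability $\eta$, and each of the second kind probability $(1-2\eta)/d$.

For the state $(z_k,s)$, we have $E\|z_{k+1}\|^2\le\frac12E\|z_k\|^2+s^2$. The second moments are thus uniformly bounded.

If the products of $C_1,C_2$ are bounded, so are the products of the modes, and Theorem 1 gives a solution. Otherwise, for every $L$ there are a product $C$ and an index $l$ with $\|Ce_l\|\ge L$. The $l$th mode of the second kind, followed by the word defining $C$, occurs almost surely. Taking $s=1$ and stopping at its first completion, as in Proposition 1, gives $a(1)\ge L^2$. Hence there is no solution. ∎

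## VI. Conclusion

For linear systems whose random coefficients have bounded conditional second moments, the Lyapunov inequality has a uniformly bounded and uniformly positive adapted solution at a given rate exactly when the stopped second moments obey that rate. The best condition number is determined up to the optimal factor $(2n-1)^2$. The same statement holds for synthesis, where linear state feedback with adapted gains attains every stopped-moment rate that arbitrary adapted inputs attain. The counterexamples show that stopping times, unbounded memory and the exponent two are all needed. Whether a comparable theorem holds for output feedback is left open.
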